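# A Short Proof That Hoeffding Anytime Tree Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Manapragada, Webb and Salehi that Hoeffding Anytime Tree converges in probability to the asymptotic batch tree. The proof is a single deterministic induction on the number of attributes, followed by one application of the strong law of large numbers. It also gives a stronger conclusion: with probability one, the learner reaches the batch tree after finitely many examples and never changes a split again.

## 1 Introduction

We present a simpler convergence proof for Hoeffding Anytime Tree (HATT), the stream learner of Manapragada, Webb and Salehi [6]. HATT keeps every split under review. When it replaces a split, it discards the subtrees below and grows new ones. The main theorem of [6], Lemma 3.3 there, says that on an i.i.d. stream with no ties in information gain, HATT converges in probability to the tree $DT_*$ that a batch learner would build from infinite data.

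The original proof shows that the root is correct with probability tending to one, conditions on that event, and descends a level. The descent is the delicate part. The lower nodes are restarted at random times, and the event being conditioned on depends on the same examples that those nodes have counted.

We avoid this step by fixing one stream and asking only that its frequencies converge. That property survives deleting any finite prefix and selecting the examples with a given attribute value. These are the only two things a node does to a stream before a child sees it. An induction on streams therefore goes through with no probabilities to track.

## 2 Background

An example consists of the values of $m\ge 0$ attributes and a class $Y$. As in the algorithm of [6], each attribute and the class take finitely many values. Let $P$ be a distribution on examples. We call $P$ *pure* if one class has probability one. Given an attribute $X$ and a value $v$ with $P(X=v)>0$, we write $P_v$ for the distribution of the other attributes and the class, given $X=v$.

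**Information Gain:** With $H$ denoting entropy in bits under $P$, the gain of an attribute $X$ is
$$G_P(X)=H(X)+H(Y)-H(X,Y).$$
It is nonnegative, continuous in $P$, and zero if $P$ is pure. The null split $X_\emptyset$, which stands for remaining a leaf, has gain zero. A *candidate* is an attribute or $X_\emptyset$.

**Batch Tree:** A batch tree for $P$ is defined recursively. Its root holds a candidate of largest gain $G_P$, and holds $X_\emptyset$ if $P$ is pure. A root holding $X_\emptyset$ is a leaf labelled with a most probable class. A root holding an attribute $X$ has a batch tree for $P_v$ below each value $v$ of positive probability, and an unlabelled leaf below every other value. In the absence of ties this defines a single tree, $DT_*$.

**Hoeffding Bound:** Following Domingos and Hulten [2], a node that has received $n$ examples compares differences in gain with
$$\epsilon(n)=\sqrt{\frac{R^2\ln(1/\delta)}{2n}},$$
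where $R>0$ and $0<\delta<1$ are fixed. The convergence proof needs only that $\epsilon(n)$ is positive and tends to zero.

## 3 Hoeffding Anytime Tree

We state HATT recursively. Each node has a set of available attributes, a table of counts, and a current candidate $X_{current}$. A new node has zero counts, holds $X_\emptyset$, and has no label. The tree starts as one new node, every example is given to the root, and $HATT^t$ denotes the tree after $t$ examples.

> **Algorithm 3.1: A node receives its $n$th example**
>
> 1. Update the counts. Let $\overline G_n$ be the gain under the empirical distribution of the node's $n$ examples, and let $X_a$ be a candidate maximizing it.
> 2. If $\overline G_n(X_a)-\overline G_n(X_{current})>\epsilon(n)$, make $X_a$ current. Replace everything below the node with one new child for each value of $X_a$. The children inherit the available attributes other than $X_a$.
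> 3. Otherwise, pass the example to the child selected by $X_{current}$ or, if the node is a leaf, label it with a most frequent class.

Empirical ties may be broken by any fixed rule. Step 2 combines the functions *AttemptToSplit* and *ReEvaluateBestSplit* of [6]. Their check that more than one class has been seen is implied by the test in step 2. Their branch that turns an internal node back into a leaf is never taken: gains are nonnegative, so $X_\emptyset$ never displaces an attribute.

### 3.1 Convergence

In [6] it is assumed that the attributes have pairwise distinct gains. We need only the following part of that assumption.

- At each node of a batch tree for $P$ whose distribution is not pure, no two available attributes share the largest gain.

Here $X_\emptyset$ need not be counted as an attribute. If some batch tree for $P$ splits on $X$ at the root, then each corresponding $P_v$ inherits the assumption.

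Call an infinite stream *$P$-typical* if each of its examples has positive probability under $P$, and the empirical distribution of its first $t$ examples tends to $P$.

**Lemma 3.1.** *If $P$ satisfies the assumption, then on every $P$-typical stream HATT changes its splits only finitely often, and $HATT^t$ is a batch tree for $P$ for all large $t$.*

*Proof.* We use induction on the number $m$ of attributes.

*The root settles on a candidate that a batch tree may hold.* If the largest gain is positive, then by the assumption exactly one candidate $X_*$ attains it. For each of the finitely many other candidates $X$, continuity gives
$$\overline G_t(X_*)-\overline G_t(X)-\epsilon(t)\;\longrightarrow\;G_P(X_*)-G_P(X)>0 .$$
So at every sufficiently late step, $X_*$ leads all other candidates by more than $\epsilon(t)$, and the root installs or keeps it. If $P$ is pure, all empirical gains are zero and the root remains a leaf. In the remaining case $P$ is not pure and all gains $G_P$ are zero, so the assumption forces $m\le1$. The root then changes at most once, and a batch tree may hold any candidate.

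*The rest of the tree follows.* If the root settles as a leaf, as it must when $m=0$, its class frequencies converge, so its label is a most probable class for all large $t$.

Otherwise the root makes its last change at some step $T$, to an attribute $X$. From then on, the subtree below a value $v$ is a new run of HATT, with $m-1$ attributes, on the examples after $T$ that have $X=v$. If $P(X=v)=0$, there are no such examples and the subtree stays an unlabelled leaf. If $P(X=v)>0$, these examples form a $P_v$-typical stream. Indeed, let $N_t$ count occurrences among the first $t$ examples of the whole stream. Then $N_t(X=v)\to\infty$, and for each possible example $z$ with $X=v$,
$$\frac{N_t(z)-N_T(z)}{N_t(X=v)-N_T(X=v)}\;\longrightarrow\;\frac{P(z)}{P(X=v)} .$$
By induction, this subtree changes its splits finitely often and is a batch tree for $P_v$ for all large $t$. There are finitely many values $v$, so the lemma follows. ∎

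**Theorem 3.2.** *Let the examples be drawn i.i.d. from a distribution $P$ satisfying the assumption. With probability one, there is a finite time after which the splits of HATT never change and $HATT^t$ is always a batch tree for $P$. In particular,*
$$\Pr(HATT^t\text{ is a batch tree for }P)\longrightarrow 1 .$$

*Proof.* There are finitely many possible examples. Almost surely, those of probability zero never occur, and by the strong law of large numbers the frequency of each of the others tends to its probability. So the stream is almost surely $P$-typical, and Lemma 3.1 applies. Almost sure convergence implies convergence in probability. ∎

With no ties, the only batch tree is $DT_*$, and we obtain $\Pr(HATT^t=DT_*)\to1$. This is the theorem of [6].

### 3.2 Ties and Variants

The proof is complete, and this subsection only describes its scope.

**Ties:** Our assumption allows two kinds of tie. The first is between classes at a leaf. It does not affect the splits, which are what the proof in [6] compares.

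The second is between $X_\emptyset$ and a last remaining attribute of gain zero, at a node that is not pure. The pseudocode of [6] places $X_\emptyset$ in the attribute set. If the hypothesis of [6] is read accordingly, this tie is excluded and all batch trees have the splits of $DT_*$. If the tie is allowed, Theorem 3.2 still applies, and the optional split leaves the class distribution unchanged. In that case one cannot ask for convergence to a tree chosen in advance, as the next lemma shows.

**Lemma 3.3.** *Let the only attribute $X$ and the class $Y$ be independent fair bits, and let the stream be i.i.d. For all sufficiently small $\delta$, the probability that the root of $HATT^t$ is split tends to a limit strictly between $0$ and $1$.*

*Proof.* A split is never undone, so the probability increases to
$$q=\Pr\big(\overline G_n(X)>\epsilon(n)\text{ for some }n\big).$$
Take an even $n$ with $\epsilon(n)<1$. With positive probability the first $n$ examples alternate between $(0,0)$ and $(1,1)$, and then $\overline G_n(X)=1$. Hence $q>0$.

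For any $n$, let $p_z$ be the four empirical frequencies after $n$ examples. Both marginal entropies are at most $1$, and $\ln u\le u-1$, so
$$\overline G_n(X)\le\sum_z p_z\log_2(4p_z)\le\frac4{\ln2}\sum_z\big(p_z-\tfrac14\big)^2\le24\max_z\big(p_z-\tfrac14\big)^2 .$$
Hoeffding's inequality [4] states that the mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by at least $u>0$ with probability at most $2e^{-2nu^2}$. A union bound over $z$ and $n$ gives
$$q\le 8\sum_{n\ge1}e^{-n\epsilon(n)/12}=8\sum_{n\ge1}e^{-c\sqrt n/12},\qquad c=R\sqrt{\tfrac12\ln(1/\delta)} .$$
By dominated convergence, this tends to zero as $\delta\to0$. ∎

**Dependent Streams:** In Theorem 3.2, independence served only to make the stream typical. By Birkhoff's ergodic theorem, the empirical frequencies of a stationary ergodic process on a finite set converge almost surely to its marginal distribution. The theorem therefore holds for these streams too.

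**Other Tests:** The proof of Lemma 3.1 works for any positive threshold tending to zero. It also works if nodes run the test only periodically, or if $\overline G_n$ is replaced by the running average of the gains computed so far. In each case the estimates remain nonnegative, vanish on pure streams, and have the same limits, so $X_*$ wins every sufficiently late test.

## 4 Related Work

The closest work is [6], which contains the only earlier proof of the theorem that we know. The later study of HATT in ensembles [5] restates the result and refers to [6] for the proof. Two ideas in our argument come from [6]: the best root attribute wins because empirical gains converge while $\epsilon$ vanishes, and the tree should be treated from the root downward.

The proofs differ in how they pass from a node to its children. Lemma 3.2 of [6] argues that unrepresentative stretches of data limit the root to convergence in probability. Lemma 3.3 there then applies the law of total probability at each level, and asserts that, given a correct root, the children sample from the correct distributions. Completing that route requires control of the age of the subtrees and of the bias caused by conditioning. Our proof needs neither, because the ratio in the proof of Lemma 3.1 converges for every $T$, however $T$ depends on the stream. Theorem 3.2 also shows that the convergence is almost sure, contrary to the suggestion in [6].

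Discarding subtrees when a split changes goes back to ID4, due to Schlimmer and Fisher [8]. Utgoff [9] observed that ID4 needs a clearly best attribute at each node, and can discard subtrees indefinitely if the ranking of attributes does not stabilize. Lemma 3.1 is a positive counterpart of that observation for HATT. The fact that selecting examples by value turns limiting frequencies into conditional ones is classical, and underlies von Mises's treatment of conditional probability [10].

Another line of work asks whether the split test has its nominal error probability. Rutkowski et al. [7] point out that Hoeffding's inequality does not apply directly to information gain, and Amoukou et al. [1] address the effect of data-dependent stopping. Neither issue affects our proof, which assigns no confidence level to the test. PLASTIC [3] restructures subtrees that HATT would discard. Its subtrees are not new runs of the learner, and we make no claim about it.

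## 5 Conclusions

HATT converges for a deterministic reason. On a typical stream its root eventually stops changing, and each subtree that receives data is then a smaller instance of HATT on another typical stream. Induction and the strong law of large numbers turn this into almost sure convergence to the batch tree, and hence into the convergence in probability stated in [6].

## References

[1] S. I. Amoukou, S. Mishra, and M. Veloso. 2026. Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239.

[2] P. Domingos and G. Hulten. 2000. Mining high-speed data streams. In *Proc. KDD*, 71–80.

[3] M. Heyden, H. M. Gomes, E. Fouché, B. Pfahringer, and K. Böhm. 2024. Leveraging plasticity in incremental decision trees. In *Proc. ECML PKDD*, LNCS 14945, 38–54.

[4] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

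[5] C. Manapragada, H. M. Gomes, M. Salehi, A. Bifet, and G. I. Webb. 2020. An eager splitting strategy for online decision trees in ensembles. arXiv:2010.10935.

[6] C. Manapragada, G. I. Webb, and M. Salehi. 2018. Extremely Fast Decision Tree. In *Proc. KDD*. arXiv:1802.08780.

[7] L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski. 2013. Decision trees for mining data streams based on the McDiarmid's bound. *IEEE Transactions on Knowledge and Data Engineering* 25, 1272–1279.

[8] J. C. Schlimmer and D. Fisher. 1986. A case study of incremental concept induction. In *Proc. AAAI*, 496–501.

[9] P. E. Utgoff. 1989. Incremental induction of decision trees. *Machine Learning* 4, 161–186.

[10] R. von Mises. 1957. *Probability, Statistics and Truth*, 2nd revised English edition. Allen & Unwin.
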